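# A Tight Lower Bound for Parabolic Target-Following with Straight Predictor Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parabolic target-following method of E.-Nagy, Illés, Nesterov and Rigó solves a linear optimization problem with $n$ variables in $O(\sqrt n\ln(\mu^*/\varepsilon))$ iterations, where $\mu^*$ is a merit value of the starting point. We show that this bound is attained, up to a constant factor, for every $n\ge2$ and arbitrarily large $\mu^*$. For each $n$ we use one fixed problem with a single equality constraint. From suitable starting points, halving its duality gap takes $\Omega(\sqrt n\ln\mu^*)$ steps. This holds for every polygonal trajectory of targets and all directions, step lengths and correctors, provided that the predictor steps are straight and keep the barrier residuals within a constant ratio of each other. If the predictor has fixed degree $p$ in the affine parameter of the target segment, then $\Omega(n^{1/(p+1)}\ln\mu^*)$ steps are needed for large $n$ and $\mu^*\ge n^3$. We also determine the cost of the starting point on every fixed nondegenerate problem. For initial gaps in a fixed compact interval of positive numbers, the number of steps needed to halve the gap is of order $\ln(2+1/\min_i(x_i+s_i))$, both for the greedy method and for the best scheme in our class.

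**Key words.** Linear optimization, interior-point algorithms, parabolic target space, lower complexity bounds, starting point.

**JEL codes.** C61

## 1. Introduction

Since Renegar's work [14], the standard estimate for path-following interior-point algorithms (IPAs) in linear optimization (LO) has been $\sqrt n$ times a logarithmic factor. For primal-dual methods with short steps, Nesterov and Todd [13] explained this estimate by a Riemannian distance. For methods with adaptive long steps, such as that of Mizuno, Todd and Ye [8], lower bounds are harder to obtain.

Todd and Ye [18] proved a lower bound of order $n^{1/3}$ for a class of long-step algorithms. Using redundant Klee–Minty cubes, Deza, Nematollahi and Terlaky [4] reached $\sqrt{n/\ln^3n}$. Mut and Terlaky [10] obtained every exponent below $1/2$ for a variant of the method of [8]. With very large coefficients, exponentially many steps may be needed [1, 2]. These results concern the classical central path. On a fixed problem, that path can be followed to its end in a number of steps depending only on the constraint matrix [19].

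The parabolic target space (PTS) was introduced by Nesterov [11] to avoid a separate centering stage. E.-Nagy, Illés, Nesterov and Rigó [5] gave a long-step PTS algorithm based on a universal tangent direction. They proved that, from any strictly feasible pair, it stops after

$$O\Big(\sqrt n\,\ln\frac{\mu^*(w^0)}{\varepsilon}\Big)\tag{1.1}$$

iterations. Auto-correcting and quadratic predictors were added in [12], and extensions to other problem classes appear in [6, 7]. The iteration counts observed in [5] are far below (1.1). That paper moves the target greedily towards the origin, and it ends by asking about the effect of other target schemes. We know of no published lower bound for long-step PTS methods.

In this paper, we prove three results. The lower bounds allow any polygonal target trajectory and do not count corrector steps. They assume that the residuals of the parabolic barrier stay within a fixed ratio along the predictor steps, as they do in [5].

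1. For straight predictors, (1.1) is tight for every $n\ge2$ on the problem of minimizing one coordinate over the standard simplex (Theorem 4.3). Thus, no other target scheme in this class has a better worst-case order. The problem stays fixed while the logarithmic factor tends to infinity.
2. Predictors of fixed degree $p$ along affinely parametrized target segments cannot reduce the coefficient of $\ln\mu^*$ below order $n^{1/(p+1)}$ (Theorem 4.4).
3. On a fixed nondegenerate problem, the cost of the start is governed by $\min_i(x_i+s_i)$, whereas $\mu^*$ depends on $\min_ix_is_i$ (Corollary 5.5). For starts approaching a non-optimal pair along a segment, the greedy method has a coefficient of $\ln\mu^*$ between orders $k^{1/4}$ and $k^{1/2}$. Here $k\ge1$ is the number of indices at which both members of the pair vanish (Theorem 5.6).

The reason for these bounds is the following. After a badly centered start, a PTS method must increase the small products $x_is_i$ by many orders of magnitude while the large ones hardly move. Some variables then grow like the square root of the path parameter. This behaviour is known at the *end* of the central path of monotone complementarity problems without strict complementarity, where Monteiro and Wright [9] showed that it obstructs superlinear convergence. We find it at the *beginning* of PTS trajectories, even for nondegenerate LO problems. In our example, a single residual absorbs the second-order errors of $n-1$ such coordinates, which produces the factor $\sqrt n$.

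Our lower bounds come from the dependence of (1.1) on the starting point. We do not claim that its dependence on $\varepsilon$ is tight for a fixed start.

Section 2 fixes the problem, and Section 3 describes the algorithm of [5] and our class of schemes. Section 4 contains the worst-case example. Section 5 treats nondegenerate problems, and Section 6 concludes.

Products, quotients and square roots of vectors are taken componentwise. We write $\|\cdot\|$ for the Euclidean norm, $e$ for an all-one vector of suitable size, and $e_n$ for the last unit vector of $\mathbb R^n$.

## 2. Problem formulation

Let $A\in\mathbb R^{m\times n}$ have rank $m$. We consider the pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

Let $\mathcal F$ be the set of feasible triples $u=(x,y,s)$, and let $\mathcal F^+$ be its subset with $x,s>0$. We assume $\mathcal F^+\ne\emptyset$. The duality gap of $u\in\mathcal F$ is $c^Tx-b^Ty=x^Ts$. Search directions at $u\in\mathcal F^+$ are given by the nonsingular system

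$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=a.\tag{2.1}$$

Its first two equations imply $\Delta x^T\Delta s=0$.

We use two standard facts [15]. The subsets of $\mathcal F$ defined by $x^Ts\le G$ are compact. For every positive vector $\omega$, there is exactly one $u\in\mathcal F^+$ with $xs=\omega^2$, and it depends smoothly on $\omega$.

## 3. Target-following schemes in the parabolic target space

A *target* is a pair $w=(v_0,v)\in\mathbb R\times\mathbb R^n$ with $v_0>\|v\|^2$. The residuals of $z=(u,w)$ and their average are

$$r_0=v_0-x^Ts,\qquad r_i=x_is_i-v_i^2\quad(1\le i\le n),\qquad \rho(w)=\frac{v_0-\|v\|^2}{n+1}.$$

Let $\mathcal F_z^+$ consist of the points with $u\in\mathcal F^+$ and $r(z)>0$. The functional proximity measure and the merit function are

$$\Psi(z)=-\sum_{i=0}^n\ln\frac{r_i(z)}{\rho(w)},\qquad \mu^*(w)=\frac{v_0^2}{v_0-\|v\|^2}\ge v_0.$$

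Put $\mathcal N_\Psi(\tau)=\{z\in\mathcal F_z^+:\Psi(z)\le\tau\}$.

### 3.1. The greedy algorithm

We refer to Algorithm 4.1 of [5] as *Algorithm UTD*. Its parameters are $\beta\in(0,\frac13]$ and $\tau=-\nu-\ln(1-\nu)$, where $\frac\beta{1-\beta}<\nu<1$. We regard them as constants. Given $u^0\in\mathcal F^+$, the algorithm starts from the target $w^0$ defined by

$$\xi=\min_ix_i^0s_i^0,\qquad v_0=(x^0)^Ts^0+\xi,\qquad v=\sqrt{x^0s^0-\xi e}.\tag{3.1}$$

All initial residuals equal $\xi$. While $v_0>\varepsilon$, the algorithm repeats the following iteration.

- *Predictor.* Solve (2.1) with $a=\big(\frac{\|v\|^2}{n+1}-\rho(w)\big)e-2v^2$. Put $w(\alpha)=(1-\alpha)w$ and $z(\alpha)=(u+\alpha\Delta u,w(\alpha))$. Move to $z(\bar\alpha)$, where $\bar\alpha\in(0,1)$ is the largest step with $z(\bar\alpha)\in\mathcal N_\Psi(\tau)$.
- *Corrector.* Keeping $w$ fixed, recenter $u$ to the tolerance $\beta$.

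If steps arbitrarily close to $1$ are admissible, we take one that meets the stopping test. The following proposition collects all that we need from the analysis of this algorithm, including its corrector.

**Proposition 3.1** ([5, Section 5]). *Let a predictor step start at $z$. Write $\rho=\rho(w)$ and $d(\alpha)=r(z(\alpha))-\rho(w(\alpha))e$. Then:*

(i) *$\frac23\rho\le r_i(z)\le\frac32\rho$ for all $i$, and $\|d(0)\|\le\frac\beta{1-\beta}\rho$.*

(ii) *There is a vector $g$ with $\|g-(0,\Delta x\Delta s)\|\le\|v\|^2$ such that*

$$d(\alpha)=d(0)+\alpha^2g,\qquad \rho(w(\alpha))=(1-\alpha)\Big(\rho+\frac{\alpha\|v\|^2}{n+1}\Big).$$

(iii) *If $\|d(\alpha)\|\le\nu\rho(w(\alpha))$ for all $\alpha\in[0,\alpha']$, where $\alpha'<1$, then $\bar\alpha\ge\alpha'$.*

(iv) *The step divides $\mu^*$ by at least $1+C/\sqrt n$, where $C>0$ depends only on $\beta$ and $\tau$.*

Part (iv) gives (1.1).

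We also need bounds on the residuals in $\mathcal N_\Psi(\tau)$. The numbers $t_i=r_i/\rho$ have average one, so $\Psi=\sum_i(t_i-1-\ln t_i)$. Each term is at least $(t_i-1)^2/(2\max\{1,t_i\})\ge0$. Using also $\ln t\le t/2$, we see that $\Psi\le\tau$ implies

$$\exp(-1-\tau)\le\frac{r_i}\rho\le2(1+\tau),\qquad \|r-\rho e\|\le2\sqrt{\tau(1+\tau)}\,\rho\le(1+2\tau)\rho.\tag{3.2}$$

### 3.2. General schemes

For $\Lambda\ge1$, define

$$\mathcal N(\Lambda)=\Big\{z\in\mathcal F_z^+:\ \max_{0\le i\le n}r_i(z)\le\Lambda\min_{0\le i\le n}r_i(z)\Big\}.$$

**Definition 3.2.** Let $p\ge1$. A pair of targets $w,w'$ is a *$(p,\Lambda)$-step* if some polynomial curve $u(\lambda)$ of degree at most $p$ satisfies

$$\big(u(\lambda),\,(1-\lambda)w+\lambda w'\big)\in\mathcal N(\Lambda),\qquad 0\le\lambda\le1.$$

A *run* from $u^0$ is a sequence $w^0,\dots,w^N$ in which $(u^0,w^0)\in\mathcal N(\Lambda)$ and consecutive targets form $(p,\Lambda)$-steps. It *halves the gap* if some $(u,w^N)\in\mathcal N(\Lambda)$ has $x^Ts\le\frac12(x^0)^Ts^0$. We denote the least length $N$ of such a run by $N_{p,\Lambda}(u^0)$.

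The targets and curves may be chosen with full knowledge of the problem. The initial target need not be (3.1), and the gap need not decrease. Consecutive curves need not meet, so corrections at a fixed target are free. Changing the sign of $v_i$ throughout a run does not affect the residuals. Hence, we always assume $v\ge0$ at the initial target.

The next lemma shows that the definition covers Algorithm UTD.

**Lemma 3.3.** *Let $\Lambda_\tau=6(1+\tau)\exp(\tau)$. Then $\mathcal N_\Psi(\tau)\subset\mathcal N(\Lambda_\tau)$, and every predictor segment of Algorithm UTD lies in $\mathcal N(\Lambda_\tau)$. Consequently, for $\varepsilon\le\frac12(x^0)^Ts^0$, the algorithm performs at least $N_{1,\Lambda_\tau}(u^0)$ iterations.*

*Proof.* The inclusion follows from (3.2). Let $\rho_\lambda=\rho(w(\lambda\bar\alpha))$ for $\lambda\in[0,1]$. By concavity of $\rho$ and Proposition 3.1(ii),

$$\rho_\lambda\ge(1-\lambda)\rho_0+\lambda\rho_1,\qquad d(\lambda\bar\alpha)=(1-\lambda^2)d(0)+\lambda^2d(\bar\alpha).$$

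Proposition 3.1(i) and (3.2) give

$$-\tfrac13\rho_0\le d_i(0)\le\tfrac12\rho_0,\qquad -\big(1-\exp(-1-\tau)\big)\rho_1\le d_i(\bar\alpha)\le(1+2\tau)\rho_1.$$

Since $1-\lambda^2\le2(1-\lambda)$ and $\lambda^2\le\lambda$, we obtain

$$\tfrac13\exp(-\tau)\,\rho_\lambda\le r_i(z(\lambda\bar\alpha))\le2(1+\tau)\rho_\lambda.$$

The ratio of these bounds is $\Lambda_\tau$. Finally, the algorithm stops at a point with $x^Ts<v_0\le\varepsilon$. ∎

The definition also covers any predictor of degree $p$ in the affine parameter of a target segment that stops before leaving $\mathcal N_\Psi(\tau)$. For quadratic approximations of the greedy path, see [12].

## 4. A problem attaining the complexity bound

For $n\ge2$, consider

$$\min\{x_n:\ e^Tx=1,\ x\ge0\}.\tag{4.1}$$

Its dual slacks are $s_1=\dots=s_{n-1}=-y$ and $s_n=1-y$. For $\theta\in(0,\frac12]$, let $u^\theta$ be the starting point with

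$$x_1=\dots=x_{n-1}=\frac\theta{n-1},\qquad x_n=1-\theta,\qquad y=-\theta.$$

Its gap is $1$. In (3.1), we have $\xi=\theta^2/(n-1)$ and $\mu^*(w^0)=(1+\xi)^2/((n+1)\xi)$. Therefore,

$$\frac1{3\theta^2}\le\mu^*(w^0)\le\frac1{\theta^2}.\tag{4.2}$$

Throughout this section, $\eta=\Lambda/(n-1)$. We use the affine functions

$$q(u)=s_n-x_n,\qquad \ell_\pm(w)=1+v_0\pm2v_n=\|v\pm e_n\|^2+(n+1)\rho(w)>0,$$

and we put $f=\sqrt{\ell_-\ell_+}$. The first lemma shows that the neighbourhood ties $q$ closely to $f$.

**Lemma 4.1.** *If $z\in\mathcal N(\Lambda)$, then $0<q(u)\le f(w)\le(1+\frac32\eta)\,q(u)$.*

*Proof.* Let $P=1-x_n\in(0,1)$ and $Y=-y>0$. Then

$$q=P+Y,\qquad x^Ts=x_n+s_n-1=1-P+Y.$$

The residuals $r_1,\dots,r_{n-1}$ sum to at most $PY$. Hence, the definition of $\mathcal N(\Lambda)$ gives

$$r_0\le\eta PY,\qquad r_n\le\eta PY.\tag{4.3}$$

Substituting $1+v_0=x_n+s_n+r_0$ and $v_n^2=x_ns_n-r_n$, we get

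$$f^2=(1+v_0)^2-4v_n^2=q^2+2(x_n+s_n)r_0+r_0^2+4r_n.$$

Thus, $f\ge q$. Since $P<1$, we also have

$$(x_n+s_n)PY\le2PY+Y^2\le q^2,\qquad PY\le q,\qquad 4PY\le q^2.$$

Together with (4.3), this yields $f^2\le(1+3\eta+\eta^2)q^2\le(1+\frac32\eta)^2q^2$. ∎

### 4.1. Straight predictor steps

We measure progress by

$$\varphi(w)=\frac12\ln\frac{\ell_-(w)}{\ell_+(w)}=\ln\frac{f(w)}{\ell_+(w)}.$$

This function depends only on the target, so correctors cannot change it.

**Lemma 4.2.** *A $(1,\Lambda)$-step changes $\varphi$ by at most $\sqrt{12\eta}$.*

*Proof.* Let $f_0,f_1$ and $\varphi_0,\varphi_1$ be the values at the two ends of the step. Choose $\lambda\in(0,1)$ with $(1-\lambda)f_0=\lambda f_1$, and call this common value $h$.

The functions $\ell_\mp=f\exp(\pm\varphi)$ are affine, so at the parameter $\lambda$ they equal $h(\exp(\pm\varphi_0)+\exp(\pm\varphi_1))$. Multiplying the two values gives

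$$f=2h\cosh\frac{\varphi_1-\varphi_0}2$$

at that parameter. Since $q$ is affine along the step, Lemma 4.1 at the two ends gives $q\le(1-\lambda)f_0+\lambda f_1=2h$ there. Applying Lemma 4.1 at $\lambda$, we obtain

$$1+\frac{(\varphi_1-\varphi_0)^2}8\le\cosh\frac{\varphi_1-\varphi_0}2\le1+\frac32\eta.\qquad∎$$

We can now prove the main lower bound.

**Theorem 4.3.** *For problem (4.1) and all $n\ge2$, $\Lambda\ge1$ and $\theta\in(0,\frac12]$,*

$$N_{1,\Lambda}(u^\theta)\ \ge\ \sqrt{\frac{n-1}{12\Lambda}}\,\ln\frac1{6\theta}-1\ \ge\ \sqrt{\frac{n-1}{48\Lambda}}\,\ln\frac{\mu^*(w^0)}{36}-1,$$

*where $w^0$ is the target (3.1). In particular, if $\theta\le\frac1{12}$ and $\theta\le\varepsilon\le\frac12$, then Algorithm UTD performs*

$$\Theta\Big(\sqrt n\,\ln\frac{\mu^*(w^0)}\varepsilon\Big)$$

*iterations, with constants depending only on $\beta$ and $\tau$.*

*Proof.* Consider a run of length $N$ that halves the gap. At its beginning, $q=2\theta$, $v_0>1$ and $v_n\ge0$. Hence, $\ell_+>2$, and Lemma 4.1 gives

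$$\exp(\varphi)\le(1+\tfrac32\eta)\theta.$$

At its end, $1-P+Y\le\frac12$. Thus, $q\ge\frac12$, $Y\le\frac12$ and $x_n+s_n\le\frac32$. Since $2|v_n|\le x_n+s_n$, inequality (4.3) gives

$$\ell_+\le2(x_n+s_n)+r_0\le3+\tfrac12\eta,\qquad \exp(\varphi)\ge\frac q{\ell_+}\ge\frac1{6(1+\frac32\eta)}.\tag{4.4}$$

By Lemma 4.2,

$$N\sqrt{12\eta}\ge\ln\frac1{6\theta}-2\ln(1+\tfrac32\eta).$$

As $\ln(1+\frac32\eta)\le\sqrt{3\eta}$, the first inequality of the theorem follows. The second follows from (4.2).

In the stated range of $\theta$ and $\varepsilon$, both $\ln\frac1{6\theta}$ and $\ln(\mu^*(w^0)/\varepsilon)$ are of order $\ln\frac1\theta$. Algorithm UTD performs at least one iteration, so the term $-1$ costs at most a factor of two. Lemma 3.3 and (1.1) complete the proof. ∎

### 4.2. Predictors of higher degree

For a curved predictor, Lemma 4.1 forces a polynomial to approximate a square root.

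**Theorem 4.4.** *If $n-1\ge44^{p+1}\Lambda$, then for problem (4.1),*

$$N_{p,\Lambda}(u^\theta)\ge\frac1{22}\Big(\frac{n-1}\Lambda\Big)^{\frac1{p+1}}\ln\frac\Lambda{2(n-1)\theta}.$$

*Proof.* Put $J=p+1$ and $\ell=\ell_-$. By assumption, $\eta^{1/J}\le\frac1{44}$. We may suppose that $2\theta<\eta$.

We have $|v_n-1|\le\sqrt\ell$ and $\ell_+=\ell+4v_n$. For $\ell\le\eta^2$, it follows that $|\sqrt{\ell_+}-2|\le\sqrt\ell\le\eta$. Lemma 4.1 then gives

$$\big|\tfrac12q-\sqrt\ell\big|\le2\eta\sqrt\ell.\tag{4.5}$$

At the beginning of a run that halves the gap, $\ell=f^2/\ell_+\le2(1+\frac32\eta)^2\theta^2\le4\theta^2$. At its end, $\ell\ge1/(12+2\eta)>\eta^2$ by (4.4). Cut the run at the first point with $\ell=\eta^2$, shortening the last step if necessary.

Consider a step along which $\ell$ increases from $\ell_0$ to $\ell_1$. Along it, $q$ is a polynomial in $\ell$ of degree at most $p$. Its $J$th finite difference with spacing $(\ell_1-\ell_0)/J$ therefore vanishes. By (4.5), the same difference of $\sqrt\ell$ has absolute value at most $2^{J+1}\eta\sqrt{\ell_1}$.

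On $[\ell_0,\ell_1]$, the $J$th derivative of $\sqrt\ell$ has absolute value

$$\frac12\prod_{j=1}^{J-1}\Big(j-\frac12\Big)\,\ell^{\frac12-J}\ \ge\ 2^{-J}(J-1)!\,\ell_1^{\frac12-J}.$$

The mean value theorem for finite differences now yields

$$\Big(1-\frac{\ell_0}{\ell_1}\Big)^J\le2J\cdot4^J\,\frac{J^J}{J!}\,\eta\le22^J\eta,$$

where we used $2J\le2^J$ and $J^J/J!\le\exp(J)$. Thus, $1-\ell_0/\ell_1\le22\eta^{1/J}\le\frac12$, which implies $\ln(\ell_1/\ell_0)\le44\eta^{1/J}$. The total increase of $\ln\ell$ is at least $2\ln\frac\eta{2\theta}$, and the result follows. ∎

**Remark 4.5.** The affine parametrization of the target in Definition 3.2 cannot be dropped. For $\theta\le t\le\frac1{3n}$, keep $v$ as in (3.1) and set

$$x_i=\frac t{n-1}\ \ (i<n),\qquad -y=t+\frac n{n-1}(t^2-\theta^2),\qquad v_0=x^Ts+\frac{t^2}{n-1}.$$

This curve is quadratic in $t$ and starts at $(u^\theta,w^0)$. With $\vartheta=n(t^2-\theta^2)/t\in[0,\frac13]$, substitution gives

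$$r_0=\frac{t^2}{n-1},\qquad r_i=\Big(1+\frac\vartheta{n-1}\Big)r_0\ \ (1\le i<n),\qquad r_n=(1-\vartheta)r_0.$$

Hence, the curve stays in $\mathcal N(2)$, and at its end $\mu^*=O(n^2)$ independently of $\theta$. Here $t$ is proportional to $\sqrt\rho$. The idea of this change of parameter comes from methods for degenerate complementarity problems [17].

## 5. Complexity analysis for nondegenerate problems

Problem (4.1) is dual degenerate when $n\ge3$. We now show that the logarithmic cost of the start does not depend on degeneracy. Throughout this section, we make the usual assumption:

**(ND)** For every $u\in\mathcal F$, the columns of $A$ with $s_i=0$ are linearly independent, and the columns with $x_i>0$ span $\mathbb R^m$.

For fixed $A$, the pairs $(b,c)$ violating (ND) lie in finitely many proper subspaces. In particular, the random test problems of [5] satisfy (ND) with probability one.

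We begin with a stability estimate.

**Lemma 5.1.** *For every $G>0$, there is $K\ge1$ with the following properties. If $u,u'\in\mathcal F^+$ have gaps at most $G$, then for every $a$ the solution of (2.1) satisfies*

$$\|(\Delta x,\Delta s)\|\le K\Big\|\frac a{x+s}\Big\|,\tag{5.1}$$

*and moreover*

$$\|(x,s)-(x',s')\|\le K\big\|\sqrt{xs}-\sqrt{x's'}\big\|.\tag{5.2}$$

*Proof.* Suppose that no $K$ satisfies (5.1). Then there is a sequence of points and directions with $\|(\Delta x,\Delta s)\|=1$ and $a/(x+s)\to0$. Pass to a subsequence along which the points, the directions and the vectors $\chi=s/(x+s)$ converge. The limits satisfy $u\in\mathcal F$, $\chi\in[0,1]^n$ and

$$\chi\Delta x+(e-\chi)\Delta s=0,\qquad s=\chi(x+s).$$

The first equation gives $\Delta x_i\Delta s_i\le0$ for all $i$. These products sum to zero, so all of them vanish.

If $\Delta x_i\ne0$, then $\Delta s_i=0$, hence $\chi_i=0$ and $s_i=0$. By (ND) and $A\Delta x=0$, we get $\Delta x=0$. Similarly, $\Delta s_i\ne0$ implies $x_i=0$. Thus, $A^T\Delta y$ vanishes on the support of $x$, and (ND) gives $\Delta s=0$. This contradiction proves (5.1).

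For (5.2), let $\omega$ move along the segment from $\sqrt{xs}$ to $\sqrt{x's'}$, and follow the feasible point with products $\omega^2$. Its gap $\|\omega\|^2$ stays at most $G$. Its derivative solves (2.1) with $a=2\omega\dot\omega$. Since $2\omega\le x+s$ at this point, (5.1) bounds the speed of $(x,s)$ by $K\|\dot\omega\|$. Integration gives (5.2). ∎

For a starting point $u^0$, write

$$\Gamma=(x^0)^Ts^0,\qquad \sigma=\min_i(x_i^0+s_i^0).$$

Below, $K$ is the constant of Lemma 5.1 for some $G\ge2\Gamma$. Note that $\sigma^2\ge4\xi$, and that $\sigma$ can stay bounded away from zero while $\xi\to0$.

### 5.1. Lower bound for all schemes

Put $\omega^0=\sqrt{x^0s^0}$ and consider the affine function

$$\ell(w)=v_0-2(\omega^0)^Tv+\Gamma=\|v-\omega^0\|^2+(n+1)\rho(w).$$

Every $z\in\mathcal F_z^+$ has $x^Ts<v_0$ and $\sqrt{xs}\ge v$. Therefore,

$$\|\sqrt{xs}-\omega^0\|^2\le\ell(w).\tag{5.3}$$

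The next lemma limits the growth of $\ell$ in one step.

**Lemma 5.2.** *Let $R=55(n+1)\Lambda p^2K^2$. Every $(p,\Lambda)$-step from $w$ to $w'$ satisfies*

$$\min\{\ell(w'),\Gamma/16\}\le R^2\max\{\ell(w),\sigma^2\}.$$

*Proof.* We may assume $\ell(w)<\Gamma/16$ and, after shortening the step, $\ell(w')\le\Gamma/16$. Write $\ell_0=\ell(w)$ and $\ell_1=\ell(w')$. Only the case $\ell_1\ge4\ell_0$ needs a proof.

Choose an index $j$ attaining $\sigma$, and put $\pi(\lambda)=x_j(\lambda)+s_j(\lambda)$ and $M=\sqrt{(n+1)\Lambda}$. By (5.3), the gaps along the step are at most $\frac{25}{16}\Gamma\le G$. Thus, (5.2) and (5.3) give $|\pi(\lambda)-\sigma|\le\sqrt2K\sqrt{\ell(\lambda)}$.

Markov's inequality [3] states that a polynomial $Q$ of degree at most $p$ satisfies $\max|Q'|\le2p^2\max|Q|$ on $[0,1]$. Applying it to $\pi-\sigma$, we get

$$\pi(\lambda)\le\sigma+\sqrt2K\sqrt{\ell_0}+2\sqrt2\,p^2K\lambda\sqrt{\ell_1}.\tag{5.4}$$

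Next, we bound $\pi$ from below. Along the target segment,

$$\rho(\lambda)=(1-\lambda)\rho(w)+\lambda\rho(w')+\lambda(1-\lambda)\frac{\|v'-v\|^2}{n+1}.$$

From $\ell_1\le2\ell_0+2\|v'-v\|^2+(n+1)\rho(w')$, we obtain $\|v'-v\|^2+(n+1)\rho(w')\ge\ell_1/4$. Hence, for $\lambda\le\frac12$,

$$\frac{\lambda\ell_1}8\le(n+1)\rho(\lambda)\le M^2r_j(\lambda)\le\frac{M^2\pi(\lambda)^2}4.$$

Combining this with (5.4) gives

$$\sqrt{\lambda\ell_1}\le\sqrt2M\sigma+2MK\sqrt{\ell_0}+4Mp^2K\lambda\sqrt{\ell_1}.$$

Take $\sqrt\lambda=1/(8Mp^2K)$. The last term is then half of the left-hand side, so

$$\sqrt{\ell_1}\le16M^2p^2K\big(\sqrt2\,\sigma+2K\sqrt{\ell_0}\big)\le R\max\{\sigma,\sqrt{\ell_0}\}.\qquad∎$$

**Theorem 5.3.** *Under (ND), every $u^0\in\mathcal F^+$ satisfies*

$$N_{p,\Lambda}(u^0)\ge\frac1{\ln R}\,\ln\frac{\sqrt\Gamma}{4\sigma}-1.$$

*Proof.* At the initial target, $0\le v\le\omega^0$, so $(\omega_i^0-v_i)^2\le r_i$. Also, $\rho\le\Lambda\sigma^2/4$ there. Hence,

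$$\ell(w^0)\le2(n+1)\rho(w^0)\le R^2\sigma^2.$$

If the run halves the gap, then (5.3) gives $\ell(w^N)\ge(1-1/\sqrt2)^2\Gamma>\Gamma/16$. Applying Lemma 5.2 up to the first target with $\ell\ge\Gamma/16$, we obtain $\Gamma/16\le R^{2N+2}\sigma^2$. ∎

### 5.2. A matching upper bound

Algorithm UTD has the same dependence on $\sigma$, because its first step removes the dependence on $\xi$.

**Theorem 5.4.** *Under (ND), for $\varepsilon\le\Gamma/2$, Algorithm UTD performs at most*

$$O\Big(\sqrt n\,\ln\Big[\frac{K^2\Gamma}\varepsilon\Big(n+\frac\Gamma{\sigma^2}\Big)\Big]\Big)$$

*iterations, with a constant depending only on $\beta$ and $\tau$.*

*Proof.* At the first step, $d(0)=0$, $v_0\le2\Gamma$ and $a=\frac{v_0}{n+1}e-2xs$. Since $2xs/(x+s)\le\sqrt{xs}$, we have

$$\Big\|\frac a{x+s}\Big\|\le\frac{v_0}{\sigma\sqrt{n+1}}+\sqrt{v_0}.$$

Use (5.1), the inequality $\|\Delta x\Delta s\|\le\frac12\|(\Delta x,\Delta s)\|^2$ and Proposition 3.1(ii). They give

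$$\|g\|\le\frac{Dv_0}{n+1},\qquad\text{where } D=K^2\Big(\frac{v_0}{\sigma^2}+2(n+1)\Big).$$

Proposition 3.1(ii) also gives $\rho(w(\alpha))\ge\alpha(1-\alpha)v_0/(n+1)$. Thus, $\|d(\alpha)\|\le\nu\rho(w(\alpha))$ whenever $\alpha/(1-\alpha)\le\nu/D$. By Proposition 3.1(iii),

$$\mu^*(w(\bar\alpha))=\frac{(1-\bar\alpha)^2v_0^2}{(n+1)\rho(w(\bar\alpha))}\le\frac{1-\bar\alpha}{\bar\alpha}\,v_0\le\frac{Dv_0}\nu.$$

It remains to apply Proposition 3.1(iv) to the later iterations. ∎

Theorems 5.3 and 5.4, together with Lemma 3.3, determine the cost of the starting point.

**Corollary 5.5.** *Fix a problem satisfying (ND), a degree $p\ge1$, a ratio $\Lambda\ge\Lambda_\tau$ and a compact interval $I\subset(0,\infty)$. Uniformly over all starting points with gap $\Gamma\in I$, both $1+N_{p,\Lambda}(u^0)$ and the number of iterations of Algorithm UTD with $\varepsilon=\Gamma/2$ are*

$$\Theta\Big(\ln\Big(2+\frac1{\min_i(x_i^0+s_i^0)}\Big)\Big).$$

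*The constants may depend on the fixed data.*

### 5.3. Starting near a boundary point

A common way to reuse a boundary point is to combine it with an interior one; see, for example, [16]. For such starts, we can bound the coefficient of the logarithm with constants that do not depend on the problem.

**Theorem 5.6.** *Assume (ND). Let $\bar u\in\mathcal F$, $\hat u\in\mathcal F^+$ and $0<\varepsilon<\frac12\bar x^T\bar s$. Put $T=\{i:\bar x_i=\bar s_i=0\}$ and $k=|T|$. Let $N(\theta)$ be the number of iterations of Algorithm UTD started at $u^0=(1-\theta)\bar u+\theta\hat u$.*

*If $k=0$, then $N(\theta)$ stays bounded as $\theta\to0$. If $k\ge1$, then for all sufficiently small $\theta$,*

$$C_1k^{1/4}\ln\frac1\theta\ \le\ N(\theta)\ \le\ C_2k^{1/2}\ln\frac1\theta,$$

*where $C_1,C_2>0$ depend only on $\beta$ and $\tau$.*

*Proof.* For $k=0$, the value $\sigma$ stays bounded away from zero, and Theorem 5.4 applies.

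Let $k\ge1$, and put $L=\ln\frac1\theta$ and $\bar\mu=\bar x^T\bar s/(n+1)$. We use Lemma 5.1 with $G=3\bar x^T\bar s$. The asymptotic symbols below refer to $\theta\to0$. They may depend on the fixed data, but they are uniform over the iterations considered.

*Step 1: the relevant iterations.* Every target has the form $(1-t)w^0$, where $w^0=(v_0^0,v^0)$ and $t$ increases along the run. We have $\xi=\Theta(\theta^2)$ and

$$\rho=(1-t)\Big(\xi+\frac{t\|v^0\|^2}{n+1}\Big),\qquad \mu^*=\frac{(1-t)(v_0^0)^2}{(n+1)\xi+t\|v^0\|^2}.\tag{5.5}$$

Call an iteration *intermediate* if it starts with $\theta^2L\le t\le1/L$. While $t<\theta^2L$, the merit value is within a factor $O(L)$ of its initial value. For $t>1/L$, it is $O(L)$. By Proposition 3.1(iv), only $O(\ln L)$ iterations are not intermediate.

The function of Section 5.1 satisfies $\ell((1-t)w^0)=(1-t)\ell(w^0)+t\Gamma$, and both $\ell(w^0)$ and $\sigma^2$ are $O(\theta^2)$. By Lemmas 3.3 and 5.2, the first value $t\ge\theta^2L$ is therefore $O(\theta^2L)$. The algorithm does not stop while $t\le1/L$. Consequently, the intermediate iterations must cross an interval of values of $\ln t$ of length $(2-o(1))L$.

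It suffices to show that each of them increases $\ln t$ by at least a constant times $k^{-1/2}$ and at most a constant times $k^{-1/4}$.

*Step 2: the second-order term.* At the start of an intermediate iteration, $\rho=(1+o(1))\bar\mu t=o(1)$ and $\theta=o(\sqrt\rho)$. Moreover,

$$x_is_i=r_i+(1-t)^2(x_i^0s_i^0-\xi)=x_i^0s_i^0+O(\rho).$$

By (5.2), it follows that $(x-\bar x,s-\bar s)=O(\sqrt\rho)$. Since $a=O(1)$ and $x_i+s_i\ge\sqrt\rho$, inequality (5.1) gives $(\Delta x,\Delta s)=O(1/\sqrt\rho)$. For $i\in T$, we have $v_i^2=O(\theta^2)$, so

$$a_i=\bar\mu+o(1),\qquad \tfrac23\le\frac{x_is_i}\rho\le\tfrac32+o(1).\tag{5.6}$$

For $\lambda\in\{0,\frac13\}$, consider the bounded vectors

$$(\tilde x,\tilde s)=\frac{\sqrt\rho}{\bar\mu}(\Delta x,\Delta s)-\frac\lambda{\sqrt\rho}(x-\bar x,s-\bar s).$$

They satisfy $\tilde x^T\tilde s=0$. Furthermore,

$$\bar s\Delta x+\bar x\Delta s=a-(s-\bar s)\Delta x-(x-\bar x)\Delta s=O(1),$$

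$$\bar s(x-\bar x)+\bar x(s-\bar s)=xs-\bar x\bar s-(x-\bar x)(s-\bar s)=O(\theta+\rho).$$

Hence, $\bar s\tilde x+\bar x\tilde s=o(1)$. For $i\notin T$, at least one of $\bar x_i,\bar s_i$ is positive. Solving for the corresponding variable shows that $\tilde x_i\tilde s_i\le o(1)$. Orthogonality then gives $\sum_{i\in T}\tilde x_i\tilde s_i\ge-o(1)$.

Put $Q=\rho\,\Delta x\Delta s/\bar\mu^2$. For $\lambda=\frac13$ and $i\in T$, (5.6) gives

$$\tilde x_i\tilde s_i=Q_i-\frac{a_i}{3\bar\mu}+\frac{x_is_i}{9\rho}\le Q_i-\frac16+o(1).$$

Thus, $\sum_{i\in T}Q_i\ge k/6-o(1)$, and so $\|Q\|\ge\sqrt k/6-o(1)$.

For $\lambda=0$, we get $Q_i\le o(1)$ outside $T$. On $T$, the inequality $4x_is_i\Delta x_i\Delta s_i\le a_i^2$ and (5.6) give $Q_i\le\frac38+o(1)$. The entries of $Q$ sum to zero, so $\|Q\|\le\sum_i|Q_i|\le\frac34k+o(1)$.

By Proposition 3.1(ii), $t^2\|g\|/\rho=\|Q\|+o(1)$. For small $\theta$, we conclude that

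$$\frac{\sqrt k}7\le\frac{t^2\|g\|}\rho\le k.\tag{5.7}$$

*Step 3: the step length.* The next parameter is $t^+=t+\bar\alpha(1-t)$. Put $\kappa=\bar\alpha/t$. By (5.5), $\|v\|^2/(n+1)\le\rho/t$, hence $\rho(w(\bar\alpha))\le(1+\kappa)\rho$. From (3.2) and Proposition 3.1,

$$\bar\alpha^2\|g\|\le\|d(\bar\alpha)\|+\|d(0)\|\le2(1+\tau)(1+\kappa)\rho.$$

Together with (5.7), this gives

$$\ln\frac{t^+}t\le\ln(1+\kappa)\le\frac\kappa{\sqrt{1+\kappa}}\le\sqrt{14(1+\tau)}\;k^{-1/4}.$$

For the other direction, let $\nu'=\nu-\frac\beta{1-\beta}>0$. If $\alpha\le t\sqrt{\nu'/(2k)}$, then $\alpha=o(1)$, and (5.7) yields

$$\|d(\alpha)\|\le(\nu-\tfrac12\nu')\rho\le\nu(1-\alpha)\rho\le\nu\rho(w(\alpha)).$$

Proposition 3.1(iii) gives $t^+/t\ge1+\frac12\sqrt{\nu'/(2k)}$ for small $\theta$. These are the two estimates required in Step 1. ∎

Suppose that $\bar x$ and $(\bar y,\bar s)$ are vertices with bases $B_P$ and $B_D$. Then $T=B_D\setminus B_P$, which is nonempty unless both vertices are optimal. For $k\ge1$, we also have $\ln\mu^*(w^0)=2\ln\frac1\theta+O(1)$. Hence, the logarithmic dependence on $\mu^*$ in (1.1) is attained on every nondegenerate problem that has a non-optimal primal or dual vertex. Since (ND) implies $k\le\min\{m,n-m\}$, the coefficient of this logarithm is asymptotically $O(\sqrt{\min\{m,n-m\}})$ for these starts.

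## 6. Conclusion

We showed that the iteration bound of [5] is tight up to a constant factor. No other polygonal target trajectory improves its worst-case order, as long as the predictor steps are straight and the residuals stay within a constant ratio. On a fixed nondegenerate problem, the dependence on $\min_ix_is_i$ can be replaced by a dependence on $\min_i(x_i+s_i)$. For gaps in a fixed range, this is the best possible dependence among schemes of any fixed degree in our class.

These results do not contradict the experiments in [5], whose starting points are random rather than chosen near the boundary.

Remark 4.5 suggests a direction for further work. It remains open whether a PTS algorithm that expands its predictor in $\sqrt\rho$ can keep the bound (1.1) and, on each nondegenerate problem, halve the gap in a number of steps independent of the centrality of the start.
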